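# Asymptotic Acceleration by Task-driven Latent Feasibility at Smooth Minimizers: Limits for Typical Starts and Examples with Arbitrarily Many Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-driven Latent Feasibility (TLF) averages a proximal gradient (PG) step with the output of a feasibility module. The module has weight $\alpha_0\gamma^k$, and the average is kept only if its objective value is no larger than that of the PG step. We study how much this can improve the linear rate of PG at a unique, smooth, nondegenerate minimizer, when the module is continuous there and does not fix it. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of the linearized PG map. Asymptotically, at least half of the nearby starts gain nothing, and typical nearby starts gain nothing if $\rho_1$ is multiple. If $\gamma<\rho_2$ and the module's error has a component along the second mode, typical nearby starts cannot beat $\rho_2$. Under an explicit gap and alignment condition, half of the nearby starts do converge at the better rate $\gamma$. Our main example shows that no eigenvalue of fixed index is a barrier for all open sets of starts. For every $m\ge2$ and $S>1$ we construct a strongly convex quadratic in $2m$ variables and a constant module for which TLF, with small $\alpha_0$, converges from an open set at a rate $\gamma\le\rho_m^S$.

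## I. Introduction

Variational image restoration commonly leads to the problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+\psi(x),\tag{1}$$

with a smooth data term $f$ and a possibly nonconvex regularizer $\psi$. Liu, Mu, Chen, Fan and Luo [1] introduced TLF to bring a second model of the task into the PG iteration for (1). They prove convergence to critical points, and in their experiments TLF needs fewer iterations than PG and its accelerated variants. They give no rate. We ask how large the advantage can be asymptotically.

Comparing a proposal with a PG step is a familiar safeguard [2], [3], and related tests are used for learned iterations [4]. The rate bounds in this line of work rest on sufficient decrease. They also apply when every proposal is rejected, so they cannot show an improvement over PG. Faster rates are known for quasi-Newton proposals that approach the solution and are eventually taken in full [5]. Averaging and regularization methods for simple bilevel problems [6]–[8] have a different aim, namely selection among solutions. In TLF the weights are summable, and the module solves a different problem, so its output generally stays away from the minimizer of $F$. We know of no earlier result proving a strictly better linear rate in this situation.

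Our starting point is that the error of TLF, divided by the weight, evolves like a one-bit feedback system. Several ideas about such systems are classical. Shrinking quantizers are used for stabilization in [9]. The $\beta$-encoder [10] controls one expanding mode with an imprecise threshold, and it is the model for Theorem 2 below. Sigma-delta modulators of high order, and modulators with expanding modes, appear in [11] and [12].

In those settings the designer chooses the feedback. In TLF it is dictated by the objective, and this forces the zeros of the system to interlace its poles. With two or more expanding modes, the parity interlacing theorem [13] then excludes every stable linear time-invariant controller. We show that the accept–reject test can nevertheless keep arbitrarily many such modes bounded. The construction passes to return maps along two binary words, an idea borrowed from the renormalization of Lorenz maps [14].

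All results concern a unique, smooth, nondegenerate minimizer and a fixed module that is continuous there and does not fix it (Assumption 1). The contributions are as follows.

- We give lower bounds on the rate of TLF from typical nearby starts. They depend on the module only through its value at the minimizer (Theorem 1).
- Under an explicit condition, we prove that TLF improves the rate from $\rho_1$ to $\gamma$ for half of the nearby starts. This proportion is optimal (Theorem 2).
- We construct quadratics and constant modules for which TLF, with a small initial weight and from an open set of starts, outruns the $m$ slowest modes of PG by any prescribed factor (Theorem 3).

## II. The Algorithmic Framework

### A. Task-driven Latent Feasibility

Let $\mathcal F_t(x)\in\operatorname{prox}_{t\psi}(x-t\nabla f(x))$ be the PG map, and let $\mathcal G:\mathbb R^n\to\mathbb R^n$ be the module, with $n\ge2$. If the lower-level energy of [1] has a unique minimizer and is minimized exactly, then $\mathcal G$ is constant. We also allow a solver step or a fixed network. Take $\alpha_0,\gamma\in(0,1)$ and $\alpha_k=\alpha_0\gamma^k$. Algorithms 1 and 2 of [1], with a constant step, read

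$$x^k_{\mathcal F}=\mathcal F_t(x^k),\qquad v^k=(1-\alpha_k)x^k_{\mathcal F}+\alpha_k\mathcal G(x^k),\qquad
x^{k+1}=\begin{cases}v^k,&F(v^k)\le F(x^k_{\mathcal F}),\\ x^k_{\mathcal F},&\text{otherwise.}\end{cases}$$

We put $\sigma_k=1$ if $v^k$ is accepted and $\sigma_k=0$ otherwise.

**Assumption 1.** The function $F$ is proper, lower semicontinuous and coercive, $\nabla f$ is $L^f$-Lipschitz, and $0<t<1/L^f$. There is a unique global minimizer $x^*$. Near it $f$ and $\psi$ are $C^3$, and $H=\nabla^2F(x^*)\succ0$. The module is continuous at $x^*$, and $d=\mathcal G(x^*)-x^*\ne0$.

Errors are measured with $\langle e,e'\rangle=e^\top He'$ and its norm $|\cdot|$. Assumption 1 gives, for some $c_*>0$,

$$F(x^*+e)-F(x^*)\ge c_*\min\{|e|^2,1\}\quad\text{for all }e.\tag{2}$$

A PG step does not increase $F$. From a point $x$ near $x^*$ it therefore lands at a point $y$ near $x^*$, and $y+t\nabla\psi(y)=x-t\nabla f(x)$. The matrix $E=I+t\nabla^2\psi(x^*)=tH+(I-t\nabla^2f(x^*))$ satisfies $E\succ tH$. With $A=I-tE^{-1}H$, we obtain

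$$\mathcal F_t(x^*+e)=x^*+Ae+O(|e|^2),\qquad F(x^*+e)-F(x^*)=\tfrac12|e|^2+O(|e|^3).\tag{3}$$

The matrix $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $1>\rho_1\ge\dots\ge\rho_n>0$. We use coordinates in an orthonormal eigenbasis in which every $d_i\ge0$. If $\rho_1$ is multiple, we choose the basis so that $d_1=0$. Define

$$e^k=x^k-x^*,\qquad R=\limsup_{k\to\infty}|e^k|^{1/k},\qquad w=d_1^2/|d|^2.$$

Since $F(x^{k+1})\le F(x^k_{\mathcal F})$, (2) and (3) show that near $x^*$

$$|e^{k+1}|\le(\rho_1+O(|e^k|))\,|e^k|.\tag{4}$$

Thus $R\le\rho_1$ for all nearby starts. Acceleration means $R<\rho_1$.

### B. The Rescaled Relay

Put $z^k=Ae^k/\alpha_k$, $B=A/\gamma$ and $b_i=\rho_i/\gamma$. Define

$$T_\sigma z=B(z+\sigma d)\quad(\sigma=0,1),\qquad s(z)=-\langle z,d\rangle-\tfrac12|d|^2.\tag{5}$$

As $\alpha_k\to0$ with $z^k$ bounded, we have $x^k_{\mathcal F}-x^*=\alpha_k(z^k+o(1))$ and $v^k-x^*=\alpha_k(z^k+d+o(1))$. Hence, uniformly for $z^k$ in a bounded set,

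$$z^{k+1}=T_{\sigma_k}z^k+o(1),\qquad F(x^k_{\mathcal F})-F(v^k)=\alpha_k^2\,(s(z^k)+o(1)).\tag{6}$$

A *relay* is a triple $(T_0,T_1,s)$ of two affine maps and an affine function. A *trap* for it is a nonempty compact set $\mathcal K$ with

$$T_1(\mathcal K\cap\{s\ge0\})\ \cup\ T_0(\mathcal K\cap\{s\le0\})\subset\operatorname{int}\mathcal K.$$

In particular, a trap has nonempty interior.

**Lemma 1.** A trap remains a trap under sufficiently small perturbations of $T_0,T_1,s$. If $\mathcal K$ is a trap for (5), there is $\bar\alpha>0$ such that $\alpha_k\le\bar\alpha$ and $z^k\in\mathcal K$ imply $z^j\in\mathcal K$ for all $j\ge k$. In that case $|e^j|=O(\gamma^j)$.

*Proof.* By compactness, there is $\delta>0$ such that the following holds for all $z\in\mathcal K$. If $s(z)\ge-\delta$, the closed $\delta$-ball about $T_1z$ lies in $\operatorname{int}\mathcal K$. If $s(z)\le\delta$, the same is true of $T_0z$. This proves the first claim. For the second, choose $\bar\alpha$ so that both errors in (6) are smaller than $\delta$ on $\mathcal K$. ∎

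## III. Convergence Rate Analysis

We say that a property holds *with density $\vartheta$* if it holds on a measurable set of starts whose lower Lebesgue density at $x^*$ is at least $\vartheta$. "Typical" means density one. Each of the cones

$$\mathcal C^\pm_\eta=\{e\ne0:\ \pm e_1\ge\eta|e|\}$$

has density tending to $1/2$ as $\eta\to0$. It therefore suffices to fix $\eta$ and treat sufficiently small $e^0$ in these cones.

**Lemma 2 (entry).** Let $\gamma<\rho_1$. Fix $\eta\in(0,1)$ and then a sufficiently small $l>0$. For $e^0\in\mathcal C_\eta^\pm$, let $k_0$ be the first index with $b_1^{k_0}|z_1^0|\ge l$. As $e^0\to0$ in the cone, $k_0\to\infty$, the point $z^{k_0}$ stays bounded, and

$$l-o(1)\le\pm z_1^{k_0}\le b_1l+o(1).$$

If $\rho_1$ is simple, the other coordinates of $z^{k_0}$ are $o(1)$.

*Proof.* If $|z^k|$ is small, then $|v^k-x^*|\ge\alpha_k|d|/2$ and $|x^k_{\mathcal F}-x^*|=O(\alpha_k|z^k|)$. By (2) and (3), there is $\zeta>0$, independent of $k$, such that $|z^k|\le\zeta$ forces rejection.

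Let $\tilde e^k$ be the errors of plain PG from $x^0$. For small $e^0$, (3) and induction give $|\tilde e^k|\le2\rho_1^k|e^0|$. Summing the quadratic remainders gives

$$\tilde e^k=A^ke^0+O(\rho_1^k|e^0|^2).\tag{7}$$

For $k\le k_0$ it follows that $A\tilde e^k/\alpha_k=B^kz^0+O(|e^0|)$, where $|B^kz^0|\le b_1l/\eta$. If $b_1l/\eta<\zeta$ and $e^0$ is small, TLF thus agrees with PG up to time $k_0$. All claims follow from $z^{k_0}=B^{k_0}z^0+o(1)$. ∎

If $\gamma\ge\rho_1$, the same argument shows that every proposal is rejected for all starts close enough to $x^*$. Only the case $\gamma<\rho_1$ needs further study.

**Lemma 3 (escape).** Suppose $b_j>1$, and let $J_j=[-d_jb_j/(b_j-1),\,0]$. For every $M>1$ there is $\bar\alpha>0$ such that

$$\alpha_k\le\bar\alpha,\qquad|z^k|\le M,\qquad\operatorname{dist}(z_j^k,J_j)\ge1/M$$

together imply $R\ge\rho_j$.

*Proof.* Split $z=(z_+,z_-)$, where $z_+$ contains the coordinates with $b_i\ge b_j$. Choose $\tilde b\in(1,b_j)$ larger than all remaining $b_i$, and put $\delta=(b_j-\tilde b)/2$. By (4), $|e^r|=O(\bar\alpha M)$ for all $r\ge k$, and $e^r\to0$. By (3),

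$$|z^{r+1}-Bz^r|\le C+C(\alpha_r+|e^r|)\,|z^r|.\tag{8}$$

For large $M'$ and small $\bar\alpha$, the right side is at most $\delta|z_+^r|$ on the set $\mathcal E=\{|z_+|\ge\max(|z_-|,M')\}$. If $z^r\in\mathcal E$, then

$$|z_+^{r+1}|\ge(b_j-\delta)|z_+^r|,\qquad|z_-^{r+1}|\le(\tilde b+\delta)|z_+^r|.$$

Since $b_j-\delta=\tilde b+\delta>1$, an orbit that enters $\mathcal E$ stays there, and $|z_+^r|\to\infty$. The right side of (8) is then $o(|z^r_+|)$. Hence $\liminf|z_+^{r+1}|/|z_+^r|\ge b_j$, which gives $R\ge\rho_j$.

It remains to reach $\mathcal E$. Both $T_0$ and $T_1$ multiply $\operatorname{dist}(z_j,J_j)$ by at least $b_j$. For fixed $r$ and $\bar\alpha\to0$, (6) gives

$$|z_+^{k+r}|\ge b_j^r/M-o(1),\qquad|z_-^{k+r}|\le C_M\tilde b^{\,r}+o(1).$$

Choose $r$ large and then $\bar\alpha$ small. ∎

**Theorem 1.** Let Assumption 1 hold, with $\gamma<\rho_1$ and any $\alpha_0\in(0,1)$.

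1. With density $1/2$, we have $R=\rho_1$.
2. If $2w<1-\gamma/\rho_1$, then $R=\rho_1$ with density one. This always applies when $\rho_1$ is multiple.
3. If $\gamma<\rho_2$ and $d_2\ne0$, then $R\ge\rho_2$ with density one.

*Proof.* For starts in $\mathcal C_\eta^+$, Lemma 2 puts $z_1^{k_0}$ at distance at least $l/2$ from $J_1$. Lemma 3 and (4) prove the first claim. If $d_1=0$, then $J_1=\{0\}$ and the argument also applies to $\mathcal C_\eta^-$. This proves the other two claims in that case.

Now let $d_1>0$, so that $\rho_1$ is simple, and start in $\mathcal C_\eta^-$. Write $u=-z_1/d_1$. During any bounded number of rejections after time $k_0$, the other coordinates remain $o(1)$. At each such step $u$ is multiplied by $b_1+o(1)$, and

$$s(z)=|d|^2\,(wu-\tfrac12)+o(1).$$

By (6), the first acceptance comes within a bounded number of steps after $k_0$, at a time when $u\ge1/(2w)-o(1)$.

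Under the hypothesis of claim 2, $1/(2w)>b_1/(b_1-1)$. Lemma 3 then applies at that time with $j=1$. For claim 3, one step later we have $z_2=b_2d_2+o(1)$, and Lemma 3 applies with $j=2$. ∎

**Remark 1.** For a quadratic deblurring objective with $\psi=0$ and a real circulant Hessian, opposite frequencies have equal eigenvalues. Unless a slowest frequency is its own opposite, claim 2 applies to every module covered by Assumption 1, however well it has been trained.

**Theorem 2.** Let Assumption 1 hold, with $\rho_2<\gamma<\rho_1$ and

$$\frac{\rho_1-\gamma}{\gamma}\cdot\frac{\gamma+\rho_2}{\gamma-\rho_2}<2w<1.\tag{9}$$

For every $\alpha_0\in(0,1)$, we have $R=\gamma$ with density $1/2$.

*Proof.* Keep $u=-z_1/d_1$. Since $b_2<1$, both $T_0$ and $T_1$ map the box

$$-\varepsilon\le z_i\le\frac{b_2d_i}{1-b_2}+\varepsilon\qquad(i\ge2)$$

into its interior. On this box,

$$wu-\frac{1+b_2}{2(1-b_2)}-C\varepsilon\ \le\ \frac{s(z)}{|d|^2}\ \le\ wu-\frac12+C\varepsilon.$$

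By (9), for small $\varepsilon$ there are numbers $1<u_-\le u_+<1/(b_1-1)$ such that $s\ge0$ implies $u\ge u_-$, and $s\le0$ implies $u\le u_+$. Choose

$$0<u_{\min}<u_--1,\qquad b_1u_+<u_{\max}<\frac{b_1}{b_1-1}.$$

Acceptance maps $[u_-,u_{\max}]$ by $u\mapsto b_1(u-1)$. Rejection maps $[u_{\min},u_+]$ by $u\mapsto b_1u$. Both images lie in $(u_{\min},u_{\max})$. The product of $[u_{\min},u_{\max}]$ with the box is therefore a trap.

Take $l$ in Lemma 2 with $b_1l<d_1u_{\max}$, and then take $u_{\min}<l/d_1$. Every sufficiently small $e^0\in\mathcal C^-_\eta$ leads to a point $z^{k_0}$ in the trap, with $\alpha_{k_0}$ small enough for Lemma 1. From then on $|z^k|$ is bounded above and away from zero, so $R=\gamma$. ∎

**Remark 2.** By Theorem 1, the proportion $1/2$ cannot be increased. The largest relative gain $1-\gamma/\rho_1$ attainable with positive density is $(2+o(1))w$ as $w\to0$ and $\rho_2/\rho_1\to0$, by (9) and claim 2. As an example, (9) holds for $\gamma=0.9$, $\rho_2\le0.5$, $0.2\le w<0.5$ and every $\rho_1\in(0.9,1)$.

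**Remark 3.** Suppose $f$ is quadratic, $\psi=0$, the module is constant and $\gamma<\rho_1$. Then $R\ge\gamma$ for almost every start in $\mathbb R^n$. Indeed, acceptance implies $\alpha_k|d|\le2|e^k|$. So $R<\gamma$ allows only finitely many acceptances, and it requires $e_1^k=0$ after the last one. For each finite acceptance pattern, this condition defines a hyperplane of starts.

For the same objective, the perfect module $\mathcal G\equiv x^*$ gives $e^k=\prod_{j<k}(1-\alpha_j)A^ke^0$. It leaves the rate of PG unchanged. The gain in Theorem 2 is produced by the error $d$ of the module.

## IV. Acceleration of Arbitrarily Many Modes

Theorem 1 suggests that a constant module can remove only one slow mode. Linear algebra suggests the same. Suppose that each gradient step on a quadratic is followed by exact minimization along $m-1$ fixed directions. The iteration matrix is then $\Pi A$, with $\Pi$ an orthogonal projector of corank at most $m-1$. By Cauchy interlacing, its spectral radius is at least $\rho_m$. We now show that TLF, with the single direction $d$, can beat this bound for every $m$.

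For $\lambda_i\ne0$, let $\Sigma(\lambda,c,\theta)$ be the relay

$$(T_\sigma u)_i=\sigma+e^{\lambda_i}(u_i-\sigma),\qquad s(u)=\sum_ic_iu_i-\theta.$$

If every $d_i>0$ and every $b_i\ne1$, the substitution $z_i=-d_ib_iu_i/(b_i-1)$ turns (5) into such a relay, with

$$b_i=e^{\lambda_i},\qquad d_i^2=c_i(1-e^{-\lambda_i}),\qquad2\theta=\sum_id_i^2.\tag{10}$$

The main restriction in (10) is that $c_i\lambda_i>0$ for all $i$. We first build a trap with alternating signs, and then correct the signs one at a time.

We will use the following consequence of the proof of Lemma 1. Suppose that a coordinate with a negative exponent is appended to a relay with trap $\mathcal K$. Then $\mathcal K\times[-1,2]$ is a trap, provided that the new coefficient and any perturbation of the old data are small enough. The required smallness does not depend on the new exponent.

### A. A Trap with Alternating Signs

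The first lemma is a standard sliding-mode design [15], using the Gramian construction of Bass [16].

**Lemma 4.** Let $\nu_1>\dots>\nu_m>0$. There are $c$ and $\theta$, with $\operatorname{sign}c_j=(-1)^{j-1}$, such that $\Sigma(\varepsilon\nu,c,\theta)$ has a trap for all small $\varepsilon>0$.

*Proof.* The matrix $\Gamma_{ij}=\nu_i\nu_j/(\nu_i+\nu_j+1)$ is the Gram matrix of the independent functions $\nu_ie^{-(\nu_i+1/2)r}$ in $L^2(0,\infty)$. Put $P=\Gamma^{-1}\succ0$, $c=P\nu$, $\theta=\frac12\sum c_i$ and $\Lambda=\operatorname{diag}\nu$. The equation $\Gamma c=\nu$ identifies the zeros in

$$1-\sum_j\frac{\nu_jc_j}{y+\nu_j+1}=\prod_i\frac{y-\nu_i}{y+\nu_i+1}.$$

Taking residues gives

$$\nu_jc_j=\frac{\prod_i(\nu_i+\nu_j+1)}{\prod_{i\ne j}(\nu_j-\nu_i)},$$

which has the stated sign.

From $\Lambda\Gamma+\Gamma\Lambda+\Gamma=\nu\nu^\top$ we get $P\Lambda+\Lambda P=cc^\top-P$. Let $v=u-\frac12\mathbf 1$ and $Q=v^\top Pv$, so that $s=c^\top v$. One step sends $v$ to

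$$v+\varepsilon\big(\Lambda v-(\sigma-\tfrac12)\nu\big)+O(\varepsilon^2).$$

If $(2\sigma-1)s\ge0$, the new value of $Q$ is $(1-\varepsilon)Q+\varepsilon(s^2-|s|)+O(\varepsilon^2)$. Any fixed ellipsoid $\{Q\le r\}$, $r>0$, on which $|s|\le1$ is therefore a trap for small $\varepsilon$. ∎

### B. Correcting the Signs

For a binary word $W$, let $T_W$ apply its letters from left to right. Call $W$ *forced* on $\mathcal K$ if every nonempty proper prefix $W'$ satisfies the following condition. On $T_{W'}\mathcal K$, the function $s$ is positive if the next letter is $1$, and negative if it is $0$.

**Lemma 5.** Let $W^0,W^1$ be words of length at least two that begin with $0$ and $1$, respectively. Suppose that $\mathcal K$ is a trap for $(T_{W^0},T_{W^1},s)$ and that both words are forced on $\mathcal K$. Then $(T_0,T_1,s)$ has a trap. It can be chosen in any neighborhood of the union of $\mathcal K$ and its images under the prefixes.

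*Proof.* Put $\mathcal K_0^\sigma=\mathcal K\cap\{(2\sigma-1)s\ge0\}$. For $1\le j<|W^\sigma|$, let $\mathcal K_j^\sigma$ be the closed $\delta$-neighborhood of the image of $\mathcal K_{j-1}^\sigma$ under the $j$-th letter of $W^\sigma$. For small $\delta$, the function $s$ has the strict sign of the next letter on each of these neighborhoods, and the last letter maps into $\operatorname{int}\mathcal K$. The union of $\mathcal K$ and all the sets $\mathcal K_j^\sigma$ is a trap. ∎

**Lemma 6 (sign reversal).** Suppose that $\Sigma(\lambda,c,\theta)$ on $\mathbb R^n$ has a trap. Let $p$ satisfy $\lambda_p>0$, $c_p>0$ and $\lambda_i\ne\lambda_p$ for $i\ne p$. For every large integer $N$ there is a relay $\Sigma(\hat\lambda,\hat c,\hat\theta)$, with coordinates $0,\dots,n$, that has a trap and the following properties.

1. For $1\le i\le n$, we have $2N\hat\lambda_i\to\lambda_i$ as $N\to\infty$. Also $\hat\lambda_0<0$ and $\hat c_0<0$.
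2. For $1\le i\le n$, the sign of $\hat c_i$ is opposite to that of $c_i$ if $0<\lambda_i<\lambda_p$, and is the same otherwise.
3. We have $2\hat\theta>\sum_{i=0}^n\hat c_i(1-e^{-\hat\lambda_i})$.

*Proof.* Normalize $c_p=1$, and let $\mathcal K$ be the given trap. Asymptotic notation refers to $N\to\infty$. We build an intermediate relay that reproduces the given one along two long words. We then split each of its steps in two.

*Step 1: the words.* For $\omega\in(0,1)$, the ratio $(1-e^{-\omega\tau})/(1-e^{-\tau})$ is the mass of $[0,\omega]$ under the probability density proportional to $e^{-\tau y}$ on $[0,1]$. It is strictly increasing in $\tau$. Choose $\omega\in(0,\frac12)$ so that it equals $\frac12$ at $\tau=\lambda_p$. This choice implies $e^{\omega\lambda_p}<2$. Set

$$a=\lfloor\omega N\rfloor,\qquad U=1^a0^{N-a},\qquad V=01U.$$

On a coordinate with exponent $\xi$, a word $W$ acts by $u\mapsto\pi_W+e^{|W|\xi}(u-\pi_W)$. Composing the inverse letters shows that

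$$\pi_W(\xi)=\frac{1-e^{-\xi}}{1-e^{-|W|\xi}}\sum_{j=1}^{|W|}W_je^{-(j-1)\xi}\in[0,1].$$

In particular,

$$\pi_U=\frac{1-e^{-a\xi}}{1-e^{-N\xi}},\qquad\pi_{01}=\frac1{1+e^\xi},\qquad
\Delta(\xi):=\pi_U-\pi_V=\frac{1-e^{-2\xi}}{1-e^{-(N+2)\xi}}\,(\pi_U-\pi_{01}).\tag{11}$$

For fixed $\tau\ne0$,

$$N\Delta(\tau/N)\to\frac{2\tau}{1-e^{-\tau}}\left(\frac{1-e^{-\omega\tau}}{1-e^{-\tau}}-\frac12\right),\tag{12}$$

and this limit has the sign of $\tau-\lambda_p$. By the intermediate value theorem, there are $\tau_N\to\lambda_p$ with $\Delta(\tau_N/N)=N^{-3}$.

*Step 2: the intermediate relay.* Take the exponents

$$\xi_p=\tau_N/N,\qquad\xi_i=\lambda_i/N\quad(i\ne0,p),\qquad\xi_0=-\log4.$$

Put

$$\bar u=\pi_{01}(\xi_p),\qquad q_j=(e^{j\xi_p}-1)(1-\bar u),\qquad h=\tfrac12(q_{a-1}+q_a).$$

Then $\bar u\to\frac12$ and $h\to(e^{\omega\lambda_p}-1)/2\in(0,\frac12)$. The difference $q_a-q_{a-1}$ has order $1/N$. Take the coefficients

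$$\tilde c_0=h,\qquad\tilde c_i=N^{-3}c_i/\Delta(\xi_i)\quad(1\le i\le n).$$

Thus $\tilde c_p=1$, and (12) gives $\tilde c_i=O(N^{-2})$ for $i\ne0,p$. By (11), $0\ne\Delta(\xi_0)=O(4^{-N})$ and $\pi_V(\xi_0)=O(2^{-N})$.

Use the chart $u_i=\pi_V(\xi_i)+\Delta(\xi_i)u_i'$. Choose $\tilde\theta$ so that the switching function $\tilde s$ of $\Sigma(\xi,\tilde c,\tilde\theta)$ satisfies

$$N^3\tilde s=\sum_{i=1}^nc_iu_i'-\theta+N^3h\Delta(\xi_0)u_0'.$$

In this chart, $U$ acts by $u_i'\mapsto1+e^{N\xi_i}(u_i'-1)$, and $V$ acts by $u_i'\mapsto e^{(N+2)\xi_i}u_i'$. On coordinates $1,\dots,n$, these maps converge to the given $T_1$ and $T_0$. On coordinate $0$ they send $[-1,2]$ into its interior, and the coefficient of $u_0'$ tends to zero. Hence, for large $N$, the set

$$\mathcal K'=\{u_0'\in[-1,2],\ (u'_1,\dots,u'_n)\in\mathcal K\}$$

is a trap for $(T_V,T_U,\tilde s)$.

*Step 3: both words are forced on $\mathcal K'$.* By (11), $\pi_U(\xi_p)-\bar u=O(N^{-2})$. On $\mathcal K'$ we therefore have $u_p=\bar u+O(N^{-2})$, $u_0=O(2^{-N})$ and $\tilde s=O(N^{-3})$. The coordinates $i\ne0,p$ stay $O(1)$ along either word, because their exponents are $O(1/N)$. Consequently, along either word,

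$$\tilde s=u_p-\bar u+hu_0+O(N^{-2}).\tag{13}$$

Consider $U$. After the prefix $1^j$, with $1\le j\le a$, (13) gives

$$\tilde s=-q_j+h(1-4^{-j})+O(N^{-2}).$$

- If $j\le\sqrt N$, this is at least $\frac34h-o(1)>0$.
- If $\sqrt N<j<a$, it is at least $h-q_{a-1}-O(N^{-2})>0$.
- If $j=a$, it is at most $h-q_a+O(N^{-2})<0$.

Next take the prefix $1^a0^j$, with $1\le j<N-a$.

- If $j\le\sqrt N$, then $u_p-\bar u=-h+o(1)$ and $u_0\le\frac14+o(1)$. Hence $\tilde s<0$.
- If $j>\sqrt N$, then $u_0=O(N^{-2})$. The full word returns $u_p$ to $\bar u+O(N^{-2})$, so at this prefix $u_p=\bar ue^{-(N-a-j)\xi_p}+O(N^{-2})$. Hence $\tilde s\le-\bar u(1-e^{-\xi_p})+O(N^{-2})<0$.

Now consider $V$. After its first letter, $\tilde s=(e^{\xi_p}-1)\bar u+O(N^{-2})>0$. The word $01$ fixes $\bar u$, so after it we have $u_p=\bar u+O(N^{-2})$ and $u_0=\frac34+O(2^{-N})$. Thus $\tilde s>0$ again. The remaining letters form $U$, and the preceding estimates apply with $1-4^{-j-1}$ in place of $1-4^{-j}$.

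Along both words, $-h-o(1)\le u_p-\bar u\le o(1)$ and $-o(1)\le u_0\le1+o(1)$. By Lemma 5 and (13), the intermediate relay has a trap $\tilde{\mathcal K}$ on which

$$|\tilde s|\le\tfrac12,\qquad u_0\in[-1,2],\qquad u_i=O(1)\ \text{ for all }i.\tag{14}$$

*Step 4: splitting the steps.* Put

$$\hat\lambda_i=\frac{\xi_i}2,\qquad\beta_i=e^{\xi_i/2},\qquad\hat c_i=\tilde c_i\,\frac{\beta_i+1}{\beta_i-1},\qquad\hat\theta=\tilde\theta+\sum_i\frac{\tilde c_i}{\beta_i-1}.$$

In the chart $\hat u_i=(1+(\beta_i-1)u_i)/(\beta_i+1)$, we have $\hat s(\hat u)=\tilde s(u)$. The words $10$ and $01$ of the new relay become the letters $1$ and $0$ of the intermediate relay.

A single letter $0$ of the new relay increases $\hat s$ by $\sum_i\tilde c_i(1+(\beta_i-1)u_i)$. A single letter $1$ decreases it by $\sum_i\tilde c_i(\beta_i-(\beta_i-1)u_i)$. On $\tilde{\mathcal K}$, the term $i=p$ of each sum is $1+o(1)$. The term $i=0$ is nonnegative, because $\beta_0=\frac12$ and $u_0\in[-1,2]$. All other terms are $o(1)$. By (14), both $01$ and $10$ are forced, and Lemma 5 gives a trap for the new relay.

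Property 1 holds by construction, with $\hat c_0=-3h$. We have $\hat c_p>0$, and for $i\ne0,p$, (12) gives

$$\operatorname{sign}\hat c_i=\operatorname{sign}c_i\cdot\operatorname{sign}(\lambda_i-\lambda_p)\cdot\operatorname{sign}\lambda_i.$$

This is property 2. Finally, $\tilde\theta=O(1)$ by (14), so $\hat\theta=1/(\beta_p-1)+O(1)\to+\infty$. On the other hand, $\sum_i\hat c_i(1-e^{-\hat\lambda_i})=\sum_i\tilde c_i(1+1/\beta_i)=O(1)$. This proves property 3. ∎

### C. Realization by TLF

**Theorem 3.** Let $m\ge2$ and $S>1$. There is $\bar\gamma\in(0,1)$ such that the following holds for every $\gamma<\bar\gamma$ sufficiently close to $\bar\gamma$. There are a strongly convex quadratic $F=f$ on $\mathbb R^{2m}$, a step $t\in(0.99/L^f,1/L^f)$ and a constant module, for which

$$\rho_1=\gamma/\bar\gamma,\qquad\gamma\le\rho_m^S,$$

and for every sufficiently small $\alpha_0>0$, TLF satisfies $|x^k-x^*|=O(\gamma^k)$ from a nonempty open set of starts.

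*Proof.* Choose $\nu_1>\dots>\nu_m>(1-1/S)\nu_1$, and take the relay of Lemma 4. Apply Lemma 6 successively with $p=1,\dots,m-1$. Each time, take $N$ so large that the positive exponents retain these strict inequalities.

Before step $p$, the coefficients $c_1,\dots,c_p$ are positive and the signs of $c_p,\dots,c_m$ alternate. The step reverses exactly $c_{p+1},\dots,c_m$, so the same description holds with $p+1$ in place of $p$. Each added coordinate has a negative exponent and a negative coefficient, and later steps preserve both signs.

We end with a relay in $2m-1$ variables that has a trap and satisfies

$$c_i\lambda_i>0\ \text{ for all }i,\qquad\lambda_1>\dots>\lambda_m>(1-1/S)\lambda_1>0.$$

Its other exponents are negative. Define $d_i>0$ by $d_i^2=c_i(1-e^{-\lambda_i})$. By property 3 of Lemma 6, we may also define $d_{2m}>0$ by

$$d_{2m}^2=2\theta-\sum_{i<2m}d_i^2.$$

Append a coordinate with $e^{\lambda_{2m}}=\varepsilon$ and $c_{2m}=-d_{2m}^2\varepsilon/(1-\varepsilon)$. For small $\varepsilon<0.01$ there is still a trap, and all identities in (10) now hold.

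Let $\bar\gamma=e^{-\lambda_1}$. For $\gamma<\bar\gamma$, put $\rho_i=\gamma e^{\lambda_i}\in(0,1)$ and

$$F(x)=\frac12\sum_i(1-\rho_i)x_i^2,\qquad t=1,\qquad\mathcal G\equiv\bar x,\quad\bar x_i=\frac{d_i}{\sqrt{1-\rho_i}}.$$

The module is the exact minimizer of the lower-level energy $\frac12\|x-\bar x\|_2^2$. We have $0.99<L^f<1$, and $\rho_1,\dots,\rho_m$ are the largest eigenvalues of $A$. By (10), the relay (5) of this problem has a trap $\mathcal K$. For small $\alpha_0$, Lemma 1 gives $|e^k|=O(\gamma^k)$ whenever $Ae^0/\alpha_0\in\operatorname{int}\mathcal K$.

Finally, as $\gamma\uparrow\bar\gamma$,

$$\frac{\log\gamma}{\log\rho_m}\to\frac{\lambda_1}{\lambda_1-\lambda_m}>S.\qquad∎$$

**Remark 4.** As $\gamma\uparrow\bar\gamma$, the condition number tends to infinity while the rate stays below $\bar\gamma$. By Remark 3, the rate is exactly $\gamma$ for almost every start in the open set.

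The example is also robust. By Lemma 1, the bound $O(\gamma^k)$ holds on an open set, for small $\alpha_0$, for every problem satisfying Assumption 1 whose numbers $b_i,d_i$ are close enough to those constructed. This includes nonquadratic objectives and nonconstant modules. It also includes $\ell_1$-regularized least squares: translate $x^*$ into the open positive orthant, replace $f$ by $f-\mu\sum_ix_i$, and take $\psi=\mu\|x\|_1$.

## V. Conclusions

Under Assumption 1, the summable weights of TLF can change the linear rate of PG. Condition (9) gives the rate $\gamma$ for half of the nearby starts, and no larger proportion can be accelerated. A multiple slowest eigenvalue prevents any gain for typical nearby starts. For open sets of starts, however, no fixed number of slow modes is an obstruction, even with a quadratic objective and a constant module.

Theorem 3 describes what the algorithm can do and is not a tuning rule. Its rate $\gamma$ is very close to one, its initial weight is small, and its open set of starts is tiny. The analysis does not cover minimizers at which $\psi$ is nonsmooth, or the networks that change from step to step in the data-driven variant of [1].

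## References

[1] R. Liu, P. Mu, J. Chen, X. Fan, and Z. Luo, "Investigating task-driven latent feasibility for nonconvex image modeling," arXiv:1910.08242, 2019.

[2] H. Li and Z. Lin, "Accelerated proximal gradient methods for nonconvex programming," *NIPS*, 2015.

[3] Q. Li, Y. Zhou, Y. Liang, and P. K. Varshney, "Convergence analysis of proximal gradient with momentum for nonconvex optimization," *ICML*, 2017.

[4] R. Liu, S. Cheng, Y. He, X. Fan, Z. Lin, and Z. Luo, "On the convergence of learning-based iterative methods for nonconvex inverse problems," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2020.

[5] A. Themelis, L. Stella, and P. Patrinos, "Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms," *SIAM J. Optim.*, 2018.

[6] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, 2017.

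[7] S. Shtern and A. Taiwo, "On the convergence rates of iterative regularization algorithms for composite bilevel optimization," arXiv:2506.16382, 2025.

[8] R. Merchav and S. Sabach, "A first-order method for nonconvex simple bi-level optimization," arXiv:2611.39663, 2026.

[9] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[10] I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, 2006.

[11] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, 2003.

[12] R. Schreier, "On the use of chaos to reduce idle-channel tones in delta-sigma modulators," *IEEE Trans. Circuits Syst. I*, 1994.

[13] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, 1974.

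[14] P. Glendinning and C. Sparrow, "Prime and renormalisable kneading invariants and the dynamics of expanding Lorenz maps," *Physica D*, 1993.

[15] V. I. Utkin, "Variable structure systems with sliding modes," *IEEE Trans. Autom. Control*, 1977.

[16] E. S. Armstrong, "An extension of Bass' algorithm for stabilizing linear continuous constant systems," *IEEE Trans. Autom. Control*, 1975.
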